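\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1:}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\begin{center}
{\Large Optimal stopping with countably many stopping times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the problem $v(S)=\esssup E[\psi((\tau_i)_{i\in I})\,|\,\F_S]$ on a finite horizon,
where $I$ is a countable partially ordered set and the stopping times $\tau_i\ge S$ must
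respect the order. The reward is nonnegative, has bounded expectations, and is upper
semicontinuous in expectation in an interval sense. For finite $I$ this is weaker than the
uniform continuity required by Kobylanski, Quenez and Rouy-Mironescu. We prove that optimal
stopping times exist if $I$ is \emph{well partially ordered}, or if the filtration is
\emph{uniformly right continuous}. On a separable probability space this is sharp: when both
conditions fail, some bounded Lipschitz reward has no optimum. For well partially ordered $I$,
an optimum is computed by a transfinite sequence of one stopping time problems. An exchange
option with infinitely many exercise times illustrates the results.
\end{abstract}

\noindent{\bf Key words:} Optimal multiple stopping; admissible families; well partial orders;
Tsirelson's equation; American options.

\medskip
\noindent{\bf AMS subject classifications:} 60G40, 06A07.

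\section*{Introduction}

This paper determines which systems of countably many exercise rights can always be used
optimally, and shows how to compute the optimal exercise times when the rights are well
partially ordered.

For one stopping time the theory is classical; see El Karoui (1981). Kobylanski and Quenez
(2012) proved existence for every nonnegative reward family that has bounded expectations and
is upper semicontinuous in expectation. For two stopping times, Kobylanski, Quenez and
Rouy-Mironescu (2009) reduced the problem to a single stopping problem with a new reward. They
obtained an optimal pair under a uniform continuity assumption and an $L^p$ bound. Their 2011
paper treats $d$ stopping times by induction on $d$, under uniform continuity in expectation in
each variable. Li (2019) extended this to nonlinear expectations, and Grigorova, Quenez and
Yuan (2025) to nonlinear evaluations with Bermudan strategies. In these works the number of
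rights is finite. Infinite sequences of stopping times occur in impulse control (Djehiche,
Hamad\`ene and Hdhiri (2008), J\"onsson and Perninge (2020)), but there a positive intervention
cost forces an optimal strategy to act only finitely often.

Here the rights form a countable partially ordered set $(I,\preceq)$, and $i\preceq j$ means
that $j$ may not be exercised before $i$. Call $I$ \emph{well partially ordered} (wpo) if it
has no infinite strictly decreasing sequence and no infinite antichain. Finite sets, countable
ordinals, $\N^d$ with the product order, and finite disjoint unions of these are wpo. On a
separable probability space we prove (Corollary \ref{C}) that
\begin{quote}
\emph{every regular reward has optimal stopping times if and only if $I$ is wpo or the
filtration is uniformly right continuous.}
\end{quote}
The ``if'' part (Theorem \ref{Texist}) does not need separability. Regular rewards
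(Definition \ref{Dreg}) include those of the existence theorems of Kobylanski, Quenez and
Rouy-Mironescu (2009, 2011) and of Kobylanski and Quenez (2012), which correspond to finite
antichains. Theorem \ref{Texist} also covers pathwise upper semicontinuous rewards with
integrable supremum. Uniform right continuity (Definition \ref{Durc}) holds for a Poisson
filtration and fails for a Brownian one. Thus, in a Brownian filtration, the problem is solvable
for all regular rewards with $\tau_1\le\tau_2\le\cdots$, but not with
$\tau_1\ge\tau_2\ge\cdots$ or with infinitely many unordered times.

Induction on the number of rights is unavailable, and exercise times may accumulate before the
horizon. We show instead that any nontrivial order interval of strategies can be shrunk without
loss of value. Randomized stopping times, used for the related problem of stopping points in
the plane by Dalang (1989) and Nualart (1992), are not needed. The counterexample is modelled on
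Tsirelson's equation in discrete time (Yor (1992)). That Tsirelson's equation obstructs the
existence of nonrandomized optimal controls is a known idea; see Wang and Zhang (2017) and,
for extreme points, Beiglb\"ock and Lacker (2018).

\medskip
Section 1 contains two lemmas on a single stopping time. Section 2 treats the general problem,
and Section 3 applies the results to an exchange option.

\medskip
Throughout, $0<T<\infty$, the space $(\Omega,\F,P)$ is complete, $(\F_t)_{0\le t\le T}$
satisfies the usual conditions, and $\F=\F_T$. We write $T_0$ for the set of $[0,T]$-valued
stopping times and $T_S=\{\theta\in T_0:\theta\ge S\}$. Relations between random variables hold
a.s., and $\uparrow,\downarrow$ denote monotone convergence. The space is \emph{separable} if
$L^1(\Omega,\F,P)$ is.

\section{The one stopping time problem on intervals}

In this section a \emph{reward family} is a family $\{\phi(\theta),\theta\in T_0\}$ of
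nonnegative random variables such that $\phi(\theta)=\phi(\theta')$ on $\{\theta=\theta'\}$ and
$e(\theta)=E[\phi(\theta)]$ is bounded. It is \emph{upper semicontinuous in expectation} (USCE)
if $\limsup e(\theta_n)\le e(\theta)$ whenever $\theta_n\downarrow\theta$ or
$\theta_n\uparrow\theta$.

Fix an arbitrary sequence $(\theta_n)$ in $T_0$ and put
$$a_n=\inf_{k\ge n}\theta_k\uparrow a,\qquad b_n=\sup_{k\ge n}\theta_k\downarrow b,\qquad
\pi_n=(\theta_n\vee a)\wedge b .$$
By considering the possible orderings of the times involved, we get
\begin{gather}
e(\rho\vee\sigma)+e(\rho\wedge\sigma)=e(\rho)+e(\sigma)\qquad(\rho,\sigma\in T_0),\label{mod}\\
e(\theta_n)-e(\pi_n)=[e(\theta_n\wedge a)-e(a)]+[e(\theta_n\vee b)-e(b)].\label{clamp}
\end{gather}
Note that $a_n\le\theta_n\wedge a\le a$ and $b\le\theta_n\vee b\le b_n$.

\begin{Lemma}\label{Lusce}
If $\phi$ is USCE, then $\limsup_n\,(e(\theta_n)-e(\pi_n))\le0$.
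\end{Lemma}

\begin{proof}
Let $m_n=\sup\{e(\sigma):b\le\sigma\le b_n\}$ and $\varepsilon>0$. Choose
$b\le\sigma_n\le b_n$ with $e(\sigma_n)\ge m_n-\varepsilon2^{-n}$, and put
$\rho_n=\sigma_1\wedge\dots\wedge\sigma_n$. Since $b\le\rho_n\vee\sigma_{n+1}\le b_n$,
identity (\ref{mod}) gives
$$e(\rho_{n+1})-m_{n+1}\ge e(\rho_n)-m_n-\varepsilon2^{-n-1}.$$
Hence $e(\rho_n)\ge m_n-\varepsilon$ for all $n$. As $\rho_n\downarrow b$ and $\varepsilon$ is
arbitrary, $\lim m_n\le e(b)$. This bounds the second bracket of (\ref{clamp}). The first is
treated in the same way, with $\vee$ and $\wedge$ exchanged.
\end{proof}

\begin{Lemma}\label{Lunif}
Let $(\phi_\alpha)$ be a collection of reward families such that
$\sup_\alpha|e_\alpha(S_n)-e_\alpha(S)|\to0$ whenever $S_n\downarrow S$ or $S_n\uparrow S$.
Then $\sup_\alpha|e_\alpha(\theta_n)-e_\alpha(\pi_n)|\to0$.
\end{Lemma}

\begin{proof}
The numbers $r_n=\sup_\alpha\sup_{b\le\sigma\le b_n}|e_\alpha(\sigma)-e_\alpha(b)|$ are
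nonincreasing. Suppose they all exceed some $\varepsilon>0$. Given $n$, choose $\alpha$ and
$b\le\sigma\le b_n$ with $|e_\alpha(\sigma)-e_\alpha(b)|>\varepsilon$. Since
$\sigma\vee b_m\downarrow\sigma$, the same inequality holds for $\sigma'=\sigma\vee b_m$ for
some $m>n$, and $b_m\le\sigma'\le b_n$. Starting again from $m$, and so on, we obtain a
nonincreasing sequence with limit $b$ that contradicts the assumption. So $r_n\to0$. The same
argument with $\sigma\wedge a_m\uparrow\sigma$ handles the first bracket of (\ref{clamp}).
\end{proof}

\section{The problem with countably many stopping times}

Let $(I,\preceq)$ be a nonempty, finite or countable, partially ordered set. We use two
classical equivalent forms of the wpo property (Higman (1952)):
\begin{itemize}
\item every nonempty $U\subset I$ has finitely many minimal elements, and each element of $U$
lies above one of them;
\item there is no infinite sequence $(i_n)$ with $i_m\not\preceq i_n$ for all $m<n$.
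\end{itemize}
Fix weights $c_i>0$ with $\sum_ic_i<\infty$.

\begin{Definition}
A \emph{plan} is a family $\tau=(\tau_i)_{i\in I}$ in $T_0$ with $\tau_i\le\tau_j$ whenever
$i\preceq j$. An \emph{admissible reward} assigns to each plan a nonnegative random variable
$\psi(\tau)$, in such a way that $\psi(\tau)=\psi(\sigma)$ on $\{\tau=\sigma\}$ and
$J(\tau)=E[\psi(\tau)]$ is bounded. It is \emph{adapted} if $\psi(\tau)$ is always
$\F_{\sup_i\tau_i}$-measurable.
\end{Definition}

Adaptedness will not be needed for existence. Operations on plans are coordinatewise, and a
stopping time is identified with the plan having all coordinates equal to it. For plans
$a\le b$, the \emph{interval} $[a,b]$ is the set of plans between them, and
$V[a,b]=\sup_{[a,b]}J$. The \emph{hull} of a sequence of plans $(\tau^n)$ is the interval
$[\liminf\tau^n,\limsup\tau^n]$. The value function at $S\in T_0$ is
$$v(S)=\esssup_{\tau\in[S,T]}E[\psi(\tau)\,|\,\F_S].$$
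Two plans $\tau,\sigma$ \emph{agree up to} $\gamma\in T_0$ if
$\tau\wedge\gamma=\sigma\wedge\gamma$.

\begin{Lemma}\label{Lpaste}
1) If the plans $\tau^1,\tau^2,\dots$ agree up to $\gamma$ and $(A_k)$ is an
$\F_\gamma$-measurable partition, then $\tau=\sum_k\tau^k\one_{A_k}$ is a plan.

2) If $a$ and $b$ agree up to $\gamma$ and $\tau^*$ maximizes $J$ on $[a,b]$, then
$E[\psi(\tau^*)|\F_\gamma]=\esssup_{\tau\in[a,b]}E[\psi(\tau)|\F_\gamma]$.
\end{Lemma}

\begin{proof}
The event $\{\tau_i\le t\}$ is the union of $\{\tau^1_i\le t<\gamma\}$ and of the events
$A_k\cap\{\gamma\le t\}\cap\{\tau_i^k\le t\}$, all in $\F_t$. The order constraints hold
pointwise. For 2), if $E[\psi(\tau)|\F_\gamma]>E[\psi(\tau^*)|\F_\gamma]$ on a nonnull event,
then using $\tau$ on that event and $\tau^*$ elsewhere would increase $J$.
\end{proof}

For $B\in\F$ and a sub-$\sigma$-field $\mathcal G$, put $p=P(B|\mathcal G)$ and
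\begin{equation}\label{delta}
\delta(B,\mathcal G)=\inf_{A\in\mathcal G}P(A\triangle B)=E[p\wedge(1-p)].
\end{equation}
For $\theta\in T_0$ and $0<h\le1$, let $\theta^{(h)}=\theta+h(T-\theta)$. This is an
$\F_\theta$-measurable stopping time.

\begin{Definition}\label{Durc}
The filtration is \emph{uniformly right continuous} if, for every $\theta\in T_0$,
$$\Delta_\theta(h):=\sup\{\delta(B,\F_\theta):B\in\F_{\theta^{(h)}}\}\longrightarrow0
\quad\text{as }h\downarrow0 .$$
\end{Definition}

\begin{Remark}
This is right continuity in Boylan's metric on $\sigma$-fields (see Neveu (1972)). It fails for
a Brownian filtration, where $\Delta_0(h)=1/2$. It holds for the augmented natural filtration
of a compound Poisson process $X$. Indeed, $\F_\sigma$ is then generated up to null sets by
$\sigma$ and $X_{\cdot\wedge\sigma}$, so $\Delta_\theta(h)$ is at most the probability of a
jump in $(\theta,\theta^{(h)}]$.
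\end{Remark}

\subsection{Reduction to a smaller interval}

This subsection uses no regularity of the reward. In order to reach semicontinuous rewards
later, we work with a sequence $\psi_1\ge\psi_2\ge\cdots$ of admissible rewards, which may be
constant. Write $J_k,V_k$ for the associated functionals, and $W=\inf_kV_k$. A sequence
$(\sigma^n)$ in $[a,b]$ is \emph{maximizing} if $\liminf_nJ_n(\sigma^n)\ge W[a,b]$.

Consider an interval $[a,b]$, a stopping time $S$ and a random set $U\subset I$ such that, for
each $i$,
\begin{equation}\label{SU}
\{i\in U\}\in\F_S,\qquad a_i\ge S\text{ on }\{i\in U\},\qquad a_i=b_i\text{ on }\{i\notin U\}.
\end{equation}
For $\tau\in[a,b]$ let $\eta(\tau)=\inf_{i\in U}\tau_i$ on $\{U\ne\emptyset\}$, and
$\eta(\tau)=S$ elsewhere. Then $\eta(\tau)\in T_S$, and any $\tau,\sigma\in[a,b]$ agree up to
$\eta(\tau)\wedge\eta(\sigma)$. We say that $\tau$ \emph{starts with $i$} on the event
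$\{i\in U,\ \tau_i=\eta(\tau)\}$.

Let $\tau^k\in[a,b]$ satisfy
\begin{equation}\label{near}
J_k(\tau^k)\ge V_k[a,b]-2^{-k},
\end{equation}
and put
$$\eta^*=\limsup_k\eta(\tau^k),\qquad
E_i=\{\tau^k\text{ starts with }i\text{ for infinitely many }k\}.$$
If $I$ is wpo and $U\neq\emptyset$, each $\tau^k$ starts with one of the finitely many minimal
elements of $U$. Therefore
\begin{equation}\label{cover}
\textstyle\bigcup_iE_i=\{U\ne\emptyset\}\qquad\text{if $I$ is wpo.}
\end{equation}

\begin{Lemma}\label{Lselect}
For each of the following properties there is a maximizing sequence $(\sigma^n)$ in $[a,b]$
that has this property and satisfies $\sigma^n(\omega)\in\{\tau^k(\omega):k\ge n\}$.

1) Given finite $\F_S$-measurable random integers $\kappa_n\ge n$: a.s.,
$\sigma^n=\tau^{\kappa_n}$ for all large $n$.

2) $\eta(\sigma^n)\to\eta^*$ a.s.

3) Given $i\in I$: $\limsup_n\sigma^n_i\le\eta^*$ on $E_i$.
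\end{Lemma}

\begin{proof}
For $n\le m$, define $\rho^m=\tau^m$ and, for $k=m-1,\dots,n$,
$$\rho^k=\tau^k\one_{A_k}+\rho^{k+1}\one_{A_k^c},\qquad
A_k\in\F_{\gamma_k},\quad\gamma_k=\eta(\tau^k)\wedge\eta(\rho^{k+1}).$$
The events $A_k$ are chosen below. By Lemma \ref{Lpaste}, both $\rho^k$ and the discarded plan
$\tilde\rho^k=\rho^{k+1}\one_{A_k}+\tau^k\one_{A_k^c}$ belong to $[a,b]$. So (\ref{near}) gives
$$J_k(\rho^k)=J_k(\rho^{k+1})+J_k(\tau^k)-J_k(\tilde\rho^k)\ge J_{k+1}(\rho^{k+1})-2^{-k}.$$
Hence the final plan $\rho^{n,m}:=\rho^n$ satisfies $J_n(\rho^{n,m})\ge W[a,b]-2^{1-n}$. Thus
$\sigma^n=\rho^{n,m_n}$ is maximizing, whatever the events and the integers $m_n\ge n$. In each
of the three cases we conclude by the Borel--Cantelli lemma.

1) Take $A_k=\{\kappa_n=k\}$. Then $\rho^{n,m}=\tau^{\kappa_n}$ on $\{\kappa_n\le m\}$. Choose
$m_n$ with $P(\kappa_n>m_n)\le2^{-n}$.

2) Take $A_k=\{\eta(\tau^k)\ge\eta(\rho^{k+1})\}$. Then
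$\eta(\rho^{n,m})=\max_{n\le k\le m}\eta(\tau^k)$. Choose $m_n$ so that this is within $2^{-n}$
of $\sup_{k\ge n}\eta(\tau^k)$ outside an event of probability at most $2^{-n}$.

3) Take
$$A_k=\{\tau^k_i=\gamma_k\}\cup\{\eta(\rho^{k+1})=\gamma_k<\rho_i^{k+1}\}.$$
On $\{i\in U\}$ there are three possibilities.
\begin{itemize}
\item If $\tau_i^k=\gamma_k$, we keep $\tau^k$, which starts with $i$.
\item If $\tau^k_i>\gamma_k=\rho_i^{k+1}$, we keep $\rho^{k+1}$, which starts with $i$.
\item If $\tau_i^k$ and $\rho_i^{k+1}$ both exceed $\gamma_k$, the discarded plan has
$\eta=\gamma_k$, so it does not start with $i$.
\end{itemize}
Consequently $\rho^k$ starts with $i$ whenever $\tau^k$ or $\rho^{k+1}$ does, and $\rho^{n,m}$
starts with $i$ whenever one of $\tau^n,\dots,\tau^m$ does. Choose $m_n$ so that this happens
on $E_i$ outside an event of probability at most $2^{-n}$. Then a.s.\ on $E_i$ we have
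$\sigma_i^n=\eta(\sigma^n)\le\sup_{k\ge n}\eta(\tau^k)$ for all large $n$.
\end{proof}

\begin{Theorem}[Reduction]\label{Tred}
Suppose that $I$ is wpo or that the filtration is uniformly right continuous. If $[a,b]$ is an
interval with $P(a\ne b)>0$, then some maximizing sequence in $[a,b]$ has a hull strictly
smaller than $[a,b]$.
\end{Theorem}

\begin{proof}
Suppose on the contrary that
\begin{equation}\label{star}
\liminf\sigma^n=a\quad\text{and}\quad\limsup\sigma^n=b
\quad\text{for every maximizing sequence.}
\end{equation}
Define the stopping time $S$ and the random set $U$ by
$$S=\inf_i\big(a_i\one_{\{a_i<b_i\}}+T\one_{\{a_i=b_i\}}\big),\qquad U=\{i:b_i>S\}.$$
If $a_i<b_i$, then $S\le a_i$ and $i\in U$. If $a_i=b_i$ and $i\in U$, then $a_i>S$. Hence
(\ref{SU}) holds, $\eta(a)=S$, and the event $\{U\ne\emptyset\}=\{S<T\}=\{a\ne b\}$ has
positive probability. Choose $(\tau^k)$ as in (\ref{near}).

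\step1 Suppose that $I$ is wpo. By Lemma \ref{Lselect}, 2) and (\ref{star}), $a_i\ge\eta^*$ on
$\{i\in U\}$ for every $i$. So $\eta^*\le\eta(a)=S$ on $\{U\ne\emptyset\}$. By Lemma
\ref{Lselect}, 3) and (\ref{star}), $b_i\le\eta^*\le S$ on $E_i$. But
$E_i\subset\{b_i>S\}$, so every $E_i$ is null. This contradicts (\ref{cover}).

\step2 Suppose that the filtration is uniformly right continuous. Choose $h$ with
$2\Delta_S(h)<P(S<T)$ and put $R=S^{(h)}$. Let $f$ be a Borel isomorphism from
$[0,T]^{\N\times I}$ onto $[0,1]$, let $Z=f((\tau_i^k\wedge R)_{k,i})$, and let $\mu$ be a
conditional median of $Z$ given $\F_S$. The events $\{Z<\mu\}$ and $\{Z>\mu\}$ belong to $\F_R$
and have conditional probability at most $1/2$. By (\ref{delta}), each has probability at most
$\Delta_S(h)$. Thus $(s_i^k)=f^{-1}(\mu)$ is $\F_S$-measurable, and the event
$$C=\{\tau_i^k\wedge R=s_i^k\text{ for all }k,i\}$$
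meets $\{S<T\}$ with positive probability. Since $R>S$ on $\{S<T\}$, the definition of $S$
provides an $i$ for which $G=C\cap\{a_i<b_i\wedge R\}$ is not null.

We now take a measurable subsequence, as in Kabanov and Stricker (2001). Let
$$\underline s=\liminf_ks_i^k,\qquad\kappa_n=\min\{k\ge n:s_i^k\le\underline s+1/n\}.$$
The sequence $(\tau^k)$ is maximizing, so (\ref{star}) gives $\underline s=a_i<R$ on $G$.
Therefore $\limsup_n\tau_i^{\kappa_n}\le a_i<b_i$ on $G$. By Lemma \ref{Lselect}, 1), this
contradicts (\ref{star}).
\end{proof}

\subsection{Regularity of the reward}

\begin{Definition}\label{Dreg}
An admissible reward is \emph{regular} if, for every sequence of plans,
$$\limsup_nJ(\tau^n)\le V\big[\liminf_n\tau^n,\ \limsup_n\tau^n\big].$$
\end{Definition}

Let $K$ be the set of order preserving maps $t:I\to[0,T]$. It is compact for the metric
$d(s,t)=\sum_ic_i|s_i-t_i|$. A \emph{reward field} is a jointly measurable map
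$\Psi:\Omega\times K\to\R_+$ with $E[\sup_K\Psi]<\infty$. It defines the admissible reward
$\psi(\tau)(\omega)=\Psi(\omega,\tau(\omega))$. Suprema over $K$ are measurable by the
measurable projection theorem.

\begin{Proposition}\label{Preg}
An admissible reward is regular in each of the following cases.

1) $I$ has one element and $\psi$ is USCE.

2) $\psi$ extends to an admissible reward on all of $T_0^I$ (no order constraint) such that
\begin{itemize}
\item[(U1)] for each $i$, $\sup_\tau|J(\tau^{i,S_n})-J(\tau^{i,S})|\to0$ whenever
$S_n\downarrow S$ or $S_n\uparrow S$, where $\tau^{i,S}$ is $\tau$ with $\tau_i$ replaced
by $S$;
\item[(U2)] for each $\varepsilon>0$ there is a finite $F\subset I$ such that
$|J(\tau)-J(\sigma)|\le\varepsilon$ whenever $\tau_i=\sigma_i$ for all $i\in F$.
\end{itemize}

3) $\psi$ is given by a reward field that is continuous on $K$.

\noindent Moreover, a reward given by an upper semicontinuous reward field is a nonincreasing
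limit of regular rewards.
\end{Proposition}

\begin{proof}
Let $[a,b]$ be the hull of $(\tau^n)$. Then $\pi^n=(\tau^n\vee a)\wedge b$ is a plan of
$[a,b]$, and it suffices to show that $\limsup(J(\tau^n)-J(\pi^n))\le0$.

Case 1) is Lemma \ref{Lusce}. In case 2), replace $\tau_i^n$ by $\pi_i^n$ successively for
$i\in F$. By (U1) and Lemma \ref{Lunif}, each replacement changes $J$ by an amount tending to
$0$. Replacing all the other coordinates changes $J$ by at most $\varepsilon$. In case 3),
$d(\tau^n,\pi^n)\to0$ a.s., and we use uniform continuity on $K$ and dominated convergence.

For the last assertion take the classical regularization
$\Psi_k(t)=\sup_{s\in K}(\Psi(s)-k\,d(s,t))$. These fields are Lipschitz on $K$, are bounded
by $\sup_K\Psi$, and decrease to $\Psi$.
\end{proof}

For finite $I$, (U2) is automatic and (U1) is the assumption of Kobylanski, Quenez and
Rouy-Mironescu (2011). It is implied by the assumption of their 2009 note, in which the supremum
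is taken inside the expectation.

\begin{Remark}
It would not suffice to impose Definition \ref{Dreg} only on convergent sequences, even for two
unordered rights. Let $T=3$ and let $(\xi_k)_{k\ge1}$ be independent symmetric signs. Let
$\F_t$ be trivial for $t<1$ and generated by $(\xi_k)$ for $t\ge1$. Take continuous $f_k\ge0$
with maximum $1$ and support in $(2^{-k-1},2^{-k})$. Take a continuous $g$ with $|g|\le1$,
$g=0$ on $[0,1]$, $g(2)=1$ and $g(3)=-1$. Put
$$\Psi(s,t)=4-s+g(t)\sum_kf_k(s)\xi_k .$$
Then $\Psi<5$ and $\sup J=5$, so there is no optimal pair. Yet $J(\tau^n)\to J(\tau)$ whenever
$\tau^n\to\tau$ a.s. If $\tau_1>0$, this follows from bounded convergence. Otherwise
$\tau_1=0$ and $\tau_1^n$ is eventually deterministic. It then suffices to note that
$E[\xi_kg(\tau_2^n)]\to0$ as $k,n\to\infty$, by Bessel's inequality for $g(\tau_2)$.
\end{Remark}

\subsection{Existence of optimal plans}

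\begin{Theorem}\label{Texist}
Suppose that $I$ is wpo or that the filtration is uniformly right continuous. Let $\psi$ be
regular or, more generally, let $\psi_k(\tau)\downarrow\psi(\tau)$ for every plan, with each
$\psi_k$ regular. Then $J$ attains its maximum on every interval, $V=\inf_kV_k$, and $\psi$ is
regular. In particular, for each $S\in T_0$ there is a plan $\tau^*\ge S$ with
$$v(S)=E[\psi(\tau^*)\,|\,\F_S].$$
\end{Theorem}

\begin{proof}
Fix an interval $\mathcal I_0$ and put $W_0=W(\mathcal I_0)$. Call a subinterval $\mathcal I$
\emph{good} if $W(\mathcal I)=W_0$. The hull $\mathcal I$ of any maximizing sequence
$(\sigma^n)$ in $\mathcal I_0$ is good, because for each $k$
$$V_k(\mathcal I)\ge\limsup_nJ_k(\sigma^n)\ge\liminf_nJ_n(\sigma^n)\ge W_0 .$$

\step1 There is a minimal good interval. Put $\ell[a,b]=\sum_ic_iE[b_i-a_i]$. Given a good
$\mathcal I_n$, let $\lambda_n$ be the infimum of $\ell$ over its good subintervals. Choose one
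of them, $\mathcal I_{n+1}$, with $\ell(\mathcal I_{n+1})\le\lambda_n+2^{-n}$. For $n\ge1$ pick
$\sigma^n\in\mathcal I_n$ with $J_n(\sigma^n)\ge W_0-1/n$. The hull $[a,b]$ of $(\sigma^n)$ is
good and lies in every $\mathcal I_n$. If $\mathcal I\subset[a,b]$ is good, then
$\ell(\mathcal I)\ge\lambda_n\ge\ell[a,b]-2^{-n}$ for all $n$, so $\mathcal I=[a,b]$.

\step2 A maximizing sequence in $[a,b]$ is maximizing in $\mathcal I_0$. Its hull is therefore
good, and so equals $[a,b]$. Theorem \ref{Tred} now forces $a=b$. Thus
$$J(a)=\inf_kJ_k(a)=W_0\ge V(\mathcal I_0),$$
so $a$ is optimal in $\mathcal I_0$, and $V=W$. For any sequence $(\tau^n)$ with hull
$\mathcal I$ we get $\limsup J(\tau^n)\le\inf_kV_k(\mathcal I)=V(\mathcal I)$, so $\psi$ is
regular. The last assertion follows from Lemma \ref{Lpaste}, 2), applied to $[S,T]$.
\end{proof}

\subsection{Necessity of the two conditions}

\begin{Theorem}\label{Tnec}
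Suppose that the probability space is separable, that $I$ is not wpo, and that the filtration
is not uniformly right continuous. Then there are distinct $i_0,i_1,\ldots\in I$ and a reward
field $\Psi$ with values in $[0,T]$, satisfying
$$|\Psi(t)-\Psi(s)|\le\sum_{n\ge0}2^{-n}|t_{i_n}-s_{i_n}|,$$
whose reward is adapted and for which no plan maximizes $J$.
\end{Theorem}

\begin{proof}
Since $\Delta_\theta(h)$ is nondecreasing in $h$, there are $\theta\in T_0$ and $\beta>0$ with
$\Delta_\theta(h)>\beta$ for all $h$.

\step1 We construct numbers $h_n$, times $S_n=\theta^{(h_n)}$ and events $B_n$, starting from
$h_1=1/2$. Given $h_n$, choose $B_n\in\F_{S_n}$ with $\delta(B_n,\F_\theta)>\beta$. Removing
the $\F_\theta$-measurable part $B_n\cap\{\theta=T\}$ does not change this distance, so we may
assume $B_n\subset\{\theta<T\}$. As $h\downarrow0$ we have
$\F_{\theta^{(h)}}\downarrow\F_\theta$. By (\ref{delta}) and backward martingale convergence,
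there is $0<h_{n+1}\le h_n/2$ with
\begin{equation}\label{far}
\delta(B_n,\F_{S_{n+1}})>\beta .
\end{equation}
Put $\xi_n=1-2\,\one_{B_n}$.

\step2 There is a sequence $\epsilon=(\epsilon_n)_{n\ge1}$ in $\{0,1\}$ for which the system
\begin{equation}\label{tsi}
X_n=\xi_n^{\epsilon_n}X_{n+1},\qquad
X_n\in\{-1,1\},\qquad X_n\text{ is }\F_{S_n}\text{-measurable}\qquad(n\ge1)
\end{equation}
has no solution. Indeed, let $X,X'$ solve it for two sequences that first differ at the
index $m$. Then $X_1X_1'=\xi_mX_{m+1}X'_{m+1}$, and (\ref{far}) gives
$$P(X_1\ne X_1')=P(\xi_m\ne X_{m+1}X'_{m+1})>\beta .$$
Since $L^1$ is separable, only countably many sequences $\epsilon$ can admit a solution. Fix
one that does not.

\step3 As $I$ is not wpo, there is $(i_n)_{n\ge0}$ with $i_m\not\preceq i_n$ for $m<n$. For
$n\ge1$ put
$$\Pi_n=\prod_{1\le k<n}\xi_k^{\epsilon_k},\qquad z_n(1)=S_n,\qquad z_n(-1)=\theta^{(2h_n)},$$
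and define
$$\Psi(t)=\Big(t_{i_0}-S_1-\min_{x=\pm1}\sum_{n\ge1}2^{-n}\,|t_{i_n}-z_n(x\Pi_n)|\Big)^+ .$$
The Lipschitz bound is clear, and $0\le\Psi\le T-S_1$. The random coefficients are
$\F_{S_1}$-measurable and $\Psi(t)=0$ unless $t_{i_0}>S_1$. Hence the reward is adapted.

\step4 We have $\sup J=E[T-S_1]$. To see this, fix $N$. Let $\sigma_0=T$, let
$\sigma_n=z_n(\Pi_N\Pi_n)$ for $1\le n\le N$, and let $\sigma_n=S_n$ for $n>N$. For $n\le N$,
the sign $\Pi_N\Pi_n=\prod_{n\le k<N}\xi_k^{\epsilon_k}$ is $\F_{S_n}$-measurable. So the
$\sigma_n$ are stopping times, and they are nonincreasing because $2h_{n+1}\le h_n$. Define a
plan by
$$\tau_j=\inf\{\sigma_n:j\preceq i_n\},\qquad\inf\emptyset=T .$$
Since $i_m\preceq i_n$ implies $n\le m$, we have $\tau_{i_m}=\sigma_m$. Taking $x=\Pi_N$ gives
$\Psi(\tau)\ge T-S_1-2^{-N}T$.

\step5 An optimal plan $\tau$ would therefore satisfy $\Psi(\tau)=T-S_1$. On $\{\theta<T\}$
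this quantity is positive, so there is a random sign $x$ with $\tau_{i_n}=z_n(x\Pi_n)$ for all
$n\ge1$. Put $X_n=-1$ on $\{\tau_{i_n}>S_n\}$ and $X_n=1$ elsewhere. Then $X_n$ is
$\F_{S_n}$-measurable. On $\{\theta<T\}$ we have $X_n=x\Pi_n$, and on $\{\theta=T\}$ we have
$X_n=\xi_n=1$. So $X$ solves (\ref{tsi}), a contradiction.
\end{proof}

Proposition \ref{Preg} and Theorems \ref{Texist} and \ref{Tnec} together give the
characterization.

\begin{Corollary}\label{C}
For a countable partially ordered set $I$ and a separable probability space, the following are
equivalent.

1) For every regular reward and every $S\in T_0$, some plan is optimal for $v(S)$.

2) For every adapted reward given by a bounded continuous field, some plan maximizes $J$.

3) $I$ is wpo or the filtration is uniformly right continuous.
\end{Corollary}

\subsection{Construction by one stopping time problems}

Let $I$ be wpo and $\psi$ regular. We extend the new reward construction of Kobylanski, Quenez
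and Rouy-Mironescu (2009, 2011) to this setting.

A \emph{position} $(S,D,b)$ records the current time, the rights already used, and their
exercise times. Precisely, $S\in T_0$; $D$ is a random downward closed subset of $I$ with
$\{i\in D\}\in\F_S$; and $b$ is a plan with $b_i\le S$ on $\{i\in D\}$ and $b_i=T$ on
$\{i\notin D\}$. The plans still available form the interval $[b\wedge S,b]$. It satisfies
(\ref{SU}) with $U=I\setminus D$, and $\eta$ refers to this choice. Let $M$ be the finite random
set of minimal elements of $U$.

For $\theta\in T_S$ and $i\in I$, let $b^{\theta,i}$ be the plan obtained from $b$ by replacing
$b_i$ with $\theta$ on $\{i\in M\}$. Put
$$u(\theta)=\esssup_{\tau\in[b\wedge\theta,\,b]}E[\psi(\tau)|\F_\theta],\qquad
u_i(\theta)=\esssup_{\tau\in[b\wedge\theta,\,b^{\theta,i}]}E[\psi(\tau)|\F_\theta].$$
The \emph{new reward} is $\phi(\theta)=\max_{i\in M}u_i(\theta)$ on $\{D\ne I\}$, and
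$\phi(\theta)=u(\theta)$ on $\{D=I\}$. Clearly $\phi\le u$. Let $\iota(\theta)$ be the first
maximizing index of $M$ in a fixed enumeration of $I$ (any fixed index on $\{D=I\}$). Set
$$\mathcal T=\{\theta\in T_S:u(\theta)=\phi(\theta)\},\qquad\theta^*=\essinf\mathcal T .$$
The \emph{successor} of $(S,D,b)$ is
$(\theta^*,\ D\cup\{\iota(\theta^*)\},\ b^{\theta^*,\iota(\theta^*)})$.

\begin{Theorem}\label{Tcons}
Let $I$ be wpo and $\psi$ regular.

1) In every position, $\theta^*$ is a stopping time and
$$u(S)=\esssup_{\theta\in T_S}E[\phi(\theta)|\F_S]=E[\phi(\theta^*)|\F_S].$$

2) Define positions $(S_\alpha,D_\alpha,b^\alpha)$ for countable ordinals $\alpha$ by starting
from $(S,\emptyset,T)$, taking successors, and taking
$(\sup S_\alpha,\bigcup D_\alpha,\inf b^\alpha)$ at limit ordinals. Then $D_\alpha=I$ a.s.\
for some countable $\alpha$, and the plan $b^\alpha$ is optimal for $v(S)$.
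\end{Theorem}

\begin{proof}
By Theorem \ref{Texist} and Lemma \ref{Lpaste}, each $u_i(\theta)$ is attained. Pasting
optimizers along the events $\{\iota(\theta)=i\}$ gives a plan $\sigma^\theta$ with
$$\sigma^\theta\in[b\wedge\theta,b^{\theta,\iota(\theta)}],\qquad
E[\psi(\sigma^\theta)|\F_\theta]=\phi(\theta),\qquad\eta(\sigma^\theta)\le\theta .$$
In particular $E[\phi(\theta)|\F_S]\le u(S)$. Below, ``optimal'' means maximizing $J$ on
$[b\wedge S,b]$. Optimal plans exist by Theorem \ref{Texist}.

\step1 Let $\tau$ be optimal and let $\theta\in T_S$ satisfy $\theta\le\eta(\tau)$. Then $\tau$
also maximizes $J$ on $[b\wedge\theta,b]$, so $u(\theta)=E[\psi(\tau)|\F_\theta]$. Using $\tau$
on $\{i\in M,\tau_i=\theta\}$ and $b\wedge\theta$ elsewhere gives a plan of
$[b\wedge\theta,b^{\theta,i}]$. So $u(\theta)\le u_i(\theta)$ on that event. It follows that
\begin{equation}\label{contact}
u(\theta)=\phi(\theta)\quad\text{on }\{\eta(\tau)=\theta\}.
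\end{equation}
In particular $\eta(\tau)\in\mathcal T$.

\step2 Let $\tau$ be optimal, $\theta\in\mathcal T$ and $A=\{\theta\le\eta(\tau)\}$. Since
$\tau$ and $\sigma^\theta$ agree up to $\theta\wedge\eta(\tau)$, both
$\tau'=\sigma^\theta\one_A+\tau\one_{A^c}$ and $\tau''=\tau\one_A+\sigma^\theta\one_{A^c}$ are
plans. As $\tau''\in[b\wedge\theta,b]$, we have $J(\tau'')\le E[u(\theta)]=J(\sigma^\theta)$.
Hence $J(\tau')\ge J(\tau)$. So $\tau'$ is optimal, with
$\eta(\tau')\le\theta\wedge\eta(\tau)$.

Together with Step 1, this shows that $\{\eta(\tau):\tau\text{ optimal}\}$ is directed
downwards, with essential infimum $\theta^*$. Thus there are optimal plans $\tau^k$ with
$\eta(\tau^k)\downarrow\theta^*$, and $\theta^*\in T_S$.

\step3 Fix $i$ and apply Lemma \ref{Lselect}, 3) to $(\tau^k)$, with $\psi_k=\psi$. By
regularity and Theorem \ref{Texist}, the hull of the resulting sequence contains an optimal
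plan $\sigma$. It satisfies $\eta(\sigma)\ge\theta^*$, with equality on $E_i$. By
(\ref{contact}), $u(\theta^*)=\phi(\theta^*)$ on $E_i$. By (\ref{cover}) and the definition of
$\phi$ on $\{D=I\}$, this equality holds a.s. Step 1, applied to $\tau^1$, now gives
$$u(S)=E[\psi(\tau^1)|\F_S]=E[u(\theta^*)|\F_S]=E[\phi(\theta^*)|\F_S].$$
This proves 1).

\step4 The intervals $\mathcal I_\alpha=[b^\alpha\wedge S_\alpha,b^\alpha]$ decrease, and we
claim that they all have the same value $V$. At a successor step, the new interval contains
$\sigma^{\theta^*}$, which is optimal by 1). At a countable limit ordinal $\alpha$, take
$\alpha_n\uparrow\alpha$ with $\alpha_n<\alpha$, and a maximizer of $J$ in each
$\mathcal I_{\alpha_n}$. The hull of these maximizers lies in $\mathcal I_\alpha$, and
regularity gives the claim.

Finally, $\sum_ic_iP(i\in D_\alpha)$ is nondecreasing in $\alpha$, and it increases strictly
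from $\alpha$ to $\alpha+1$ whenever $P(D_\alpha\ne I)>0$. This cannot happen at uncountably
many ordinals. So $D_\alpha=I$ a.s.\ for some countable $\alpha$. Then
$\mathcal I_\alpha=\{b^\alpha\}$ and $J(b^\alpha)=V[S,T]$. Lemma \ref{Lpaste}, 2) concludes
the proof.
\end{proof}

\section{Example: an exchange option exercised in tranches}

Let $X^1,X^2$ be nonnegative, adapted, RCLL and quasi-left-continuous discounted prices with
$E[\sup_tX_t^j]<\infty$. Geometric Brownian motions are an example. The two assets are divided
into tranches of sizes $p_n,q_n\ge0$, with $\sum_n(p_n+q_n)<\infty$. The holder fixes the prices
of the successive tranches at stopping times $\tau_1\le\tau_2\le\cdots$ for the first asset and
$\sigma_1\le\sigma_2\le\cdots$ for the second. The payoff is
$$\psi(\tau,\sigma)=g\Big(\sum_np_nX^1_{\tau_n}-\sum_nq_nX^2_{\sigma_n}\Big),$$
where $g$ is upper semicontinuous and $0\le g(x)\le C(1+|x|)$. One unit tranche of each asset
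and $g(x)=x^+$ give the option of Kobylanski, Quenez and Rouy-Mironescu (2009). Capped payoffs
and digital payoffs $g=\one_{[L,\infty)}$ are also allowed.

The functions $g_k(x)=\sup_y(g(y)-(C+k)|x-y|)$ are $(C+k)$-Lipschitz, satisfy the same bounds
as $g$, and decrease to $g$. For the reward built from $g_k$, replacing $\tau_m=S$ by
$\tau_m=S_n$ changes the expected payoff by at most
$$(C+k)\,p_m\,E|X^1_{S_n}-X^1_S|,$$
whatever the other times. This tends to $0$ if $S_n\downarrow S$ or $S_n\uparrow S$. The same
holds for the second asset, so (U1) is satisfied. Condition (U2) follows from the summability
of the tranche sizes. By Proposition \ref{Preg}, $\psi$ is a nonincreasing limit of regular
rewards.

Here $I$ is the disjoint union of two copies of $\N$, which is wpo. By Theorem \ref{Texist},
$\psi$ is regular and optimal exercise times exist, in any filtration and with no cost per
exercise. Theorem \ref{Tcons} computes them. At each stage $M$ has at most two elements, so the
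holder solves one stopping problem, whose reward is the better of the values of fixing the next
tranche of $X^1$ or of $X^2$.

If the tranches may be fixed in any order, $I$ is an infinite antichain. Theorem \ref{Texist}
still gives optimal times when the filtration is generated by a compound Poisson process. In a
Brownian filtration, Theorem \ref{Tnec} rules out a general existence theorem, but it does not
decide the question for this particular payoff.

\end{document}
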